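# Shortest-path motion in three dimensions using only visibility from points

Claude

*Autonomous unpublished manuscript*

We give a short proof of Papadimitriou's theorem that a shortest path among non-overlapping polyhedral obstacles can be approximated within a factor $1+\varepsilon$ in $O(n^4(L+\log(n/\varepsilon))^2/\varepsilon^2)$ arithmetic steps, for $n$ edges, $L$-bit integer coordinates and $0<\varepsilon\le 1$. Visibility between segments, the difficult part of the original proof, is never computed.

*Keywords:* Shortest path, polyhedral obstacle, approximation scheme, visibility

## 1. Introduction

A shortest path among polyhedral obstacles in three-dimensional space may bend at any point of any edge, and finding one is NP-hard [3]. Papadimitriou [8] gave the first fully polynomial approximation scheme. He cuts the edges into short pieces, joins two pieces if some point of one sees some point of the other, and searches the resulting graph. The work lies in deciding which pieces to join. The sight lines between two edges form a two-parameter family bounded by hyperbolic arcs, which has to be constructed and overlaid with a grid.

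Choi, Sellen and Yap [4] filled several gaps in that argument and analyzed its bit complexity. Asano, Kirkpatrick and Yap [2] gave the simplest version we know, with uniform pieces inside a ball of guessed radius, but it needs the same visibility relation. Clarkson [5] took a different route, through cones of directions and Davenport–Schinzel sequences. His bound is better in $n$, but grows like $\varepsilon^{-4}$.

In this paper we show that it is enough to look from finitely many points, fixed in advance by slicing the edges with planes. Seen from a point, a triangle casts an interval of shadow on an edge, so the visibility computation amounts to sorting. We shall miss some pairs of pieces that see each other, and the point is that this does no harm. Slide a sight line downward. Either one of its ends reaches a viewpoint, or it touches another edge, where we split it in two and continue. We have no useful bound on the number of splits, and need none: in an $\ell_1$-type norm adapted to the original line, a split costs *exactly nothing*, even after rounding.

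The pieces, the graph search and the shortcuts along edges come from [8]. The last section of [8] also suggests, without a proof, rerouting a partly obscured sight line through the obscuring polyhedron. Uniform pieces at a guessed scale come from [2,5]. Approximating Euclidean length with finitely many directions is a familiar device [5,7], and Ahmed and Lubiw [1] used slicing planes to place points on the edges of a terrain. The step that we believe to be new is Lemma 3.

Section 2 contains the whole proof, degenerate positions included. Section 3 compares it with the earlier ones.

## 2. The algorithm

A *scene* consists of polyhedra with disjoint interiors and two points $s\ne t$ outside these interiors. The polyhedra may be nonconvex and may touch. (That they do not overlap is tacit in [8], where paths run freely along edges.) All coordinates are integers of absolute value at most $2^L$. We triangulate the faces, which multiplies the number of edges by at most a constant, and we count $s$ and $t$ as two more edges, of length zero. Let $n$ be the resulting number of edges. As in [8], arithmetic operations, including square roots, take unit time.

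A set is *free* if it misses the interior of every obstacle. In particular, all edges and faces are free. A point $p$ *sees* $q$ if the segment $pq$ is free. If there is a free path from $s$ to $t$, then there is a shortest one, $P$, and it is polygonal with all its corners on edges [9]. We count $s$ and $t$ as corners, and write $|P|$ for the length of $P$.

Suppose that each corner of a polygonal path is assigned to an edge containing it. If some edge has three or more corners, we can go along that edge from the first to the last, dropping all corners in between. Repeating this *shortcut* leaves at most $2n$ corners, and does not lengthen the path. We may thus assume that $P$ has at most $2n$ corners, and so
$$1\le |P|\le n2^{L+3}.$$

Take $s$ as the origin. Let $R$ be a guess for $|P|$, let $m$ be a positive integer to be fixed later, and put $\delta=R/(nm)$. We clip all edges to the cube $[-R,R]^3$; from now on, 'edge' means clipped edge. Faces and obstacles are not clipped. We cut each edge into $4nm$ equal closed *pieces*, which have length at most $\delta$. Next we consider the planes
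$$x_i-\alpha x_j=k\delta,\qquad i\ne j,\quad \alpha\in\{0,\pm\tfrac1m,\pm\tfrac2m,\dots,\pm1\},\quad k\in\mathbb Z. \tag{1}$$
Only $O(nm^2)$ of them meet the cube. The *marks* of an edge $e$ are the endpoints of the nonempty sets $e\cap X$, where $X$ is one of these planes or an edge, possibly $e$ itself. There are $O(n^2m^2)$ marks in all.

For each pair of pieces such that a mark in one sees a point of the other, we choose one such sight line and call it a *bridge*. The edges and bridges form a network $G$. Its nodes are $s$, $t$ and the ends of the bridges. Its arcs are the bridges and the stretches between consecutive nodes of an edge, with their Euclidean lengths. Every path in $G$ is free. The algorithm finds a shortest path from $s$ to $t$ in $G$.

**Lemma 1.** *We can build and search $G$ in $O(n^4m^2\log(nm))$ time.*

**Proof.** Split the surface of each obstacle into *elements*: open triangles, their open sides, and vertices. Fix a mark $w$. Call an element *hidden* if, for a point $r$ of it, the segment $wr$ arrives at $r$ from the interior of the element's obstacle. The choice of $r$ does not matter, since along the element this interior is locally a fixed cone, invariant under translation along the element. So one point-in-polyhedron test, just short of $r$, decides in $O(n)$ time whether an element is hidden.

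A free point $x$ is invisible from $w$ exactly when $wx$ meets a hidden element. (If $wx$ enters the interior of an obstacle, consider the point where it next leaves it.) The points $x$ for which $wx$ meets a given element form a convex shadow. This meets each edge in an interval, which is found in constant time. By sorting, we obtain the visible part of each edge as $O(n)$ closed intervals, in $O(n^2\log n)$ time per mark. All marks together give $O(n^4m^2)$ intervals.

For each piece $\sigma$ and edge $f$, sort by left endpoint the intervals of $f$ seen from marks in $\sigma$. Scan the pieces $\tau$ of $f$ from left to right. Among the intervals that begin no later than $\tau$ ends, keep the one reaching farthest. If $\tau$ meets any interval, it meets this one, and we have a bridge from $\sigma$ to $\tau$. There are $O(n^4m^2)$ pairs $\sigma,\tau$, so this also bounds the size of $G$. Finally, sort the nodes along each edge and run Dijkstra's algorithm [6] with a heap. □

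It remains to show that $G$ contains a short path. We first check that only a mark or an edge can stop a sight line from sliding.

**Lemma 2.** *Let $p$ on edge $e$ see $q$ on edge $f$. Suppose that neither is a mark of its edge, and that no edge contains a point strictly between them. Then any $p'\in e$ and $q'\in f$ close enough to $p$ and $q$ see each other.*

**Proof.** Let $T$ be a face containing $p$. If $p$ is on a side of $T$, then this side overlaps $e$ around $p$, because $p$ is not a mark. If $p$ is interior to $T$, then $e$ lies in the plane of $T$, because $e$ is free and extends both ways from $p$. In either case $p'\in T$. Moreover, near $p$ the face coincides with a closed half-plane or plane $H\supseteq T$, which is a cone with apex $p$ and also with apex $p'$. The same holds at $q$.

Hence a face that contains $pq$ also contains $p'q'$, which is then free. This covers the case $p=q$.

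If no face contains $pq$, then the open segment $pq$ meets no face at all: it cannot cross one, being free, and it cannot run off one, as it meets no edge. For $T$ and $H$ as above we then have $q\notin H$. So $q'\notin H$, and the open segment $p'q'$ misses $T$. Faces containing $q$ are treated symmetrically, and all other faces are at positive distance from $pq$. Thus the open segment touches no face as its ends move, and it stays outside the obstacles. □

To keep rounding errors from accumulating, we measure a walk in $G$ by a nearby polygon. A *stop* is a pair $(e,c)$, where $e$ is an edge and $c$ is any point of space. Stops $(e,c)$ and $(f,c')$ are *linked* if $e=f$, or if some bridge from $e$ to $f$ starts within $3\delta$ of $c$ and ends within $3\delta$ of $c'$. A *route* is a sequence of stops, each linked to the next. Its *length* is that of the polygon through its points. This polygon need not be free.

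**Lemma 3.** *If $p$ on edge $e$ sees $q$ on edge $f$, then there is a route from $(e,p)$ to $(f,q)$ of length at most $(1+2/m)|pq|+8\delta$.*

**Proof.** Let $v=q-p$, and number the coordinates so that $|v_3|$ is largest. Choose slopes $\alpha,\beta$ from (1) such that $|v_1-\alpha v_3|$ and $|v_2-\beta v_3|$ are at most $|v|/(2m)$. The three families
$$x_1-\alpha x_3=k\delta,\qquad x_2-\beta x_3=k\delta,\qquad x_3=k\delta$$
occur in (1). They cut space into congruent closed parallelepipeds, or *boxes*, with sides $\delta(1,0,0)$, $\delta(0,1,0)$ and $\delta(\alpha,\beta,1)$.

Decompose a vector $u$ along these three directions, and let $\|u\|$ be the sum of the Euclidean lengths of its components. Then $|u|\le\|u\|$, and in this norm every point of a box is within $(2+\sqrt3)\delta/2<2\delta$ of the center. The first two components of $v$ have total length at most $|v|/m$, so the third has length at most $(1+1/m)|v|$. Hence $\|v\|\le(1+2/m)|v|$.

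> *Claim.* Let $a$ and $b$ lie on edges $g$ and $h$, and in boxes with centers $c$ and $c'$, respectively. If $a$ sees $b$, then there is a route from $(g,c)$ to $(h,c')$ of length at most $\|c-c'\|$.

The lemma follows by applying the claim to $p$ and $q$ and adding the stops $(e,p)$ and $(f,q)$ at the ends. The length is at most $2\delta+(\|v\|+4\delta)+2\delta$.

Suppose that the claim is false. Measure *height* by a linear function that is not constant on any edge of positive length. The conclusion of the claim depends only on $(g,c,h,c')$. There are finitely many such quadruples, and for each the admissible pairs $(a,b)$ form a compact set. We may therefore choose a counterexample in which the higher of $a,b$ is as low as possible and, subject to this, $|ab|$ is least.

*Case 1: $a$ or $b$ is a mark of its edge.* Then a bridge joins a piece of $g$ containing $a$ to a piece of $h$ containing $b$. Its ends are within $\delta+2\delta$ of $c$ and $c'$. So the two stops are linked, and form a route of length $|c-c'|\le\|c-c'\|$.

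*Case 2: some edge contains a point $r$ strictly between $a$ and $b$.* In each of the three box coordinates, $r$ lies between $a$ and $b$. So $r$ lies in a box whose center $c''$ is, in each of these coordinates, between $c$ and $c'$ (equality allowed). Consequently
$$\|c-c''\|+\|c''-c'\|=\|c-c'\|.$$
The segments $ar$ and $rb$ are shorter than $ab$ and reach no higher, so the claim holds for both. Joining their routes gives the claim for $ab$.

*Case 3: neither of the above.* As $a$ and $b$ are not marks, each can move a little in both directions along its edge without leaving its box. Move both slightly downward. By Lemma 2 they still see each other, and we have a lower counterexample.

Each case gives a contradiction. □

A route may have very many stops, but after shortcutting we pay for rounding at only $2n$ of them.

**Lemma 4.** *If $|P|\le R$, then $G$ contains a path from $s$ to $t$ of length at most $|P|+30R/m$.*

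**Proof.** The path $P$ lies in the cube and has fewer than $2n$ legs. Applying Lemma 3 to each leg, we get a route from $(s,s)$ to $(t,t)$ of length at most $(1+2/m)|P|+16n\delta$.

Take a bridge for each link of the route that changes edges. Each of these bridges ends on the edge where the next begins, so they define a walk from $s$ to $t$ in $G$. Each corner of this walk is within $3\delta$ of the point of a corresponding stop, and these stops occur in order along the route. Shortcut the walk to at most $2n$ corners; it stays in $G$. By the triangle inequality, the polygon through the stops of the remaining corners is no longer than the route. Each leg of the walk exceeds the corresponding leg of this polygon by at most $6\delta$. The walk therefore has length at most
$$(1+2/m)|P|+16n\delta+12n\delta\le |P|+30R/m.\qquad\square$$

**Theorem.** *Given a scene of non-overlapping polyhedra with $n$ edges and integer coordinates of precision $L$, and $0<\varepsilon\le1$, we can find a free path from $s$ to $t$ at most $1+\varepsilon$ times as long as the shortest, or report that no free path exists. The algorithm is deterministic, and the number of arithmetic steps is*
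$$O\big(n^4(L+\log n)\log(n/\varepsilon)/\varepsilon^2\big),$$
*which is $O(n^4(L+\log(n/\varepsilon))^2/\varepsilon^2)$.*

**Proof.** Put $m=\lceil 60/\varepsilon\rceil$. Build and search $G$ for each power of two $R$ from $1$ to $n2^{L+4}$, and return the shortest path found, if any. If $P$ exists, then one of these $O(L+\log n)$ values satisfies $|P|\le R<2|P|$. For that value, Lemma 4 gives length at most $(1+\varepsilon)|P|$. The time bound follows from Lemma 1. □

## 3. Discussion

Two parts of the proof in [8] have disappeared. One is the subdivision in geometric progression, with its lower bound on distances in the scene; this was already avoided in [2]. The other is the whole computation of visibility between segments: deriving the hyperbolas, intersecting the regions they bound, and tracing the result through a grid. In its place stands the minimal counterexample of Lemma 3, together with the local check in Lemma 2. The sliding and splitting occur only in the analysis. The algorithm itself intersects lines with planes, sorts, and searches a graph. Beyond such routines, the only fact we have borrowed is that a shortest path exists and bends only on edges.

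Since there are no curves, there are no algebraic intersection points to compare. Suppose that each bridge in Lemma 1 is aimed at an endpoint of the intersection of $\tau$ with the interval found. Then every node of $G$ arises from the input and the parameters by a constant number of rational operations, and its coordinates have $O(L+\log(n/\varepsilon))$ bits. Square roots occur only as lengths of arcs.

We tried all values of $R$ for the sake of simplicity. Binary search, as in [2], replaces the factor $L+\log n$ by its logarithm. Call $R$ successful if it yields a path of length at most $2R$. By Lemma 4, every $R\ge|P|$ is successful. Binary search over the exponents finds a successful $R$ such that $R=1$ or $R/2$ is unsuccessful. Then $R/2<|P|\le 2R$, so either $R$ or $2R$ is the value needed in the Theorem.

The discussion in [8] also outlines a possible improvement of its theorem by a factor of $n/\varepsilon$. We do not prove that stronger bound, and we do not know whether visibility from points suffices for it.

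## References

[1] M. Ahmed and A. Lubiw, An approximation algorithm for shortest descending paths, Tech. Rept. CS-2007-14, University of Waterloo, 2007; arXiv:0705.1364.

[2] T. Asano, D. Kirkpatrick and C. Yap, Pseudo approximation algorithms with applications to optimal motion planning, Discrete Comput. Geom. 31 (2004) 139–171.

[3] J. Canny and J. Reif, New lower bound techniques for robot motion planning problems, Proc. 28th FOCS (1987) 49–60.

[4] J. Choi, J. Sellen and C.-K. Yap, Approximate Euclidean shortest paths in 3-space, Internat. J. Comput. Geom. Appl. 7 (1997) 271–295.

[5] K.L. Clarkson, Approximation algorithms for shortest path motion planning, Proc. 19th STOC (1987) 56–65.

[6] E.W. Dijkstra, A note on two problems in connexion with graphs, Numer. Math. 1 (1959) 269–271.

[7] J.S.B. Mitchell, $L_1$ shortest paths among polygonal obstacles in the plane, Algorithmica 8 (1992) 55–88.

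[8] C.H. Papadimitriou, An algorithm for shortest-path motion in three dimensions, Inform. Process. Lett. 20 (1985) 259–263.

[9] M. Sharir and A. Schorr, On shortest paths in polyhedral spaces, SIAM J. Comput. 15 (1986) 193–215.
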